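\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Y{\mathbb{Y}}
\def\Ac{\mathcal{A}}
\def\Fc{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}}
\def\Mc{\mathcal{M}}
\def\Wc{\mathcal{W}}
\def\n{\mathbf{n}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\ep{\hbox{ }\hfill$\Box$\par\medskip}
\def\pf{\noindent\underline{\emph{Proof:}} }

\begin{document}

\title{Markov perfect equilibria of stochastic impulse games with simultaneous interventions, and tacit collusion in retail energy markets}
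\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite-horizon games in which each player pays a fixed cost to change her own price, profits depend on an exogenous diffusion, the terminal reward equals the running profit, and players may intervene simultaneously. We construct exact Markov perfect equilibria in pure Borel strategies, with values prescribed in advance for almost every price vector. For bounded Lipschitz games with uniformly elliptic noise and small costs, this is done for any number of players and in any dimension, under a symmetry or a full-dimension condition. For the retail energy duopoly of A\"id, Ben Ajmia, Ga\"igi and Mnif without margin cap, it is done for all costs, and one may prescribe the values of any Lipschitz profit flows uniformly above the security level. In that duopoly we also characterize the limits of equilibrium prices as costs vanish. An integrable adapted price process that leaves both retailers some customers at maturity is such a limit if and only if it is individually rational at all times. Competitive pricing, collusive margins and asymmetric pass-through all occur.
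\end{abstract}

\noindent {\bf Key words~:} stochastic impulse games, Markov perfect equilibrium, quasi-variational inequalities, folk theorem, tacit collusion.

\vspace{2mm}
\noindent {\bf MSC Classification~:} 91A15, 49N25, 93E20, 91B54

\tableofcontents

\section{Introduction}

This paper is about the existence and the multiplicity of feedback equilibria in nonzero-sum stochastic impulse games. A\"id et al.~\cite{ABCCV} related such equilibria to a system of quasi-variational inequalities (QVIs) by a verification theorem, which Basei et al.~\cite{BCG} extended to $N$ players. These works, and that of Ferrari and Koch~\cite{FK}, solve examples that reduce to one state variable, and some of the examples have several equilibria. Numerical methods were proposed in \cite{ABMZZ,Zab}. We know of no existence theorem for exact pure feedback equilibria in a general multidimensional class.

\medskip\noindent
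Our starting point is the game of A\"id, Ben Ajmia, Ga\"igi and Mnif~\cite{ABGM}, which builds on the single-retailer model of Basei~\cite{Basei}. Two retailers buy energy at a lognormal wholesale price and pay a fixed cost to revise their tariffs. Since each one moves only her own price, their interventions commute and may be simultaneous. The authors study the QVIs in the viscosity sense. In their simulations, retail prices move almost together and rise on average, although the wholesale price is a martingale. They suggest that the pattern which the British regulator attributed to tacit coordination may simply be Nash behaviour. Three questions remain. Does a feedback equilibrium exist? Do the QVIs determine its value? Which price dynamics are compatible with equilibrium?

\medskip\noindent
We answer these questions for the version of the game that is simulated in \cite{ABGM}, with constant costs, bounded impulses and no cap on margins. Pure Markov perfect equilibria exist for all parameter values. Their values are far from determined: given any two Lipschitz profit flows uniformly above the security level, some equilibrium has exactly the corresponding values at almost every price vector (Theorem~\ref{th:retail}). As costs vanish, an integrable adapted price process with positive terminal market shares is a limit of equilibrium prices if and only if it is individually rational at all times (Theorem~\ref{th:paths}). Existence with prescribed values is not special to this duopoly. For small costs it holds in bounded Lipschitz games with $N$ players and a uniformly elliptic factor of any dimension, under a symmetry or a full-dimension condition (Theorem~\ref{th:bounded}).

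\medskip\noindent
Several ideas come from the theory of repeated games. Maskin and Tirole~\cite{MT} obtained collusive Markov equilibria of an alternating-move duopoly by means of price wars. Quick responses and switching costs are known to support cooperation, see Anderson~\cite{And}, Bergin and MacLeod~\cite{BM} and Lipman and Wang~\cite{LW}. Mongey~\cite{Mon} studies a menu cost duopoly numerically. We allow several rounds of moves at one instant, as in Simon and Stinchcombe~\cite{SS}, and we use promised values, as in Abreu et al.~\cite{APS}. The closest method is that of Barlo, Carmona and Sabourian~\cite{BCS}, who prove a folk theorem with one-period memory by storing information in small perturbations of the actions.

\medskip\noindent
The difficulty proper to impulse games is that a player may refuse to intervene. Her rivals must then punish her with finitely many interventions. After their last one she faces an optimal stopping problem, and any upward jump or convex kink of her value gives her a reason to wait. We therefore fix the value first, as the solution of a linear equation. We then tune the exit domains of the diffusion so that play delivers this value exactly, from every date and every level of the factor.

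\medskip\noindent
The results have the following limits. They use simultaneous interventions, and we claim nothing for the priority rules of \cite{ABCCV,BCG} or for the game with a margin cap. Our strategies are Borel and our values are discontinuous in the prices. Outside the symmetric constructions of Sections~\ref{sec:sym} and~\ref{sec:explicit}, the equilibria store real numbers in the digits of the prices.

\medskip\noindent
Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:verif} gives a verification theorem, and Section~\ref{sec:war} constructs the price wars. The prescribed values are delivered in Section~\ref{sec:sym} for symmetric games and in Section~\ref{sec:asym} in the other cases. Section~\ref{sec:paths} characterizes the limit prices. Section~\ref{sec:illus} gives illustrations, including an explicit equilibrium that needs only four special prices.

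\section{The model}\label{sec:model}

\subsection{The dynamics and the payoffs}

Let $(\Fc_t)$ be the augmented filtration of a Brownian motion $B$, and let
\[
dX_s=\mu(X_s)ds+\sigma(X_s)dB_s
\]
be a diffusion with values in $E$. There are $N\ge2$ players. Player $i$ holds a price $y_i$ in an interval $\Y\subset(0,\infty)$. Before the horizon $T$ she may replace it by another point of
\[
\Gamma(y_i)=\Y\cap[y_ie^{\lambda\zeta_{min}},y_ie^{\lambda\zeta_{max}}],\qquad \lambda>0,\quad -\infty\le\zeta_{min}<0<\zeta_{max}\le\infty .
\]
Each intervention costs her $c_i=\eps\phi_i$, where $\phi_i>0$ and $\eps\in(0,1]$. We fix $\theta>1$ such that $\Gamma(q)\supset\Y\cap[q/\theta^2,q\theta^2]$ for all $q$.

As in \cite{ABGM}, the terminal reward equals the running profit $f_i$. We write $\nu(ds)=ds+\delta_T(ds)$. If $Y$ is the price process, the payoff of player $i$ is
\[
J_i=\E_{t,x}\Big[\int_{[t,T]}e^{-\rho_i(s-t)}f_i(X_s,Y_s)\nu(ds)-c_i\sum_{\tau}e^{-\rho_i(\tau-t)}\Big],
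\]
where $\rho_i\ge0$ and the sum runs over her interventions. We set $\bar\rho=\max_i\rho_i$ and $X^*=\sup_{s\le T}|X_s|$. We work in one of two settings.

\medskip\noindent
{\bf (B) Bounded games.} $E=\R^d$. The coefficients $\mu,\sigma$ are bounded and Lipschitz, and $\sigma\sigma^\top$ is uniformly elliptic. The interval $\Y$ is compact and nondegenerate. The $f_i$ are bounded and Lipschitz.

\medskip\noindent
{\bf (R) The retail game.} $N=2$ and $E=\Y=(0,\infty)$. The process $X$ is a geometric Brownian motion with positive volatility. For some $\Delta>0$ and $j\neq i$,
\[
f_i(x,y)=(y_i-x)\pi_i(y),\qquad \pi_i(y)=\min\Big\{1,\frac{(\Delta-y_i+y_j)^+}{2\Delta}\Big\}.
\]

\subsection{Strategies and equilibrium}

A \emph{state} is a triple $z=(t,x,y)\in[0,T)\times E\times\Y^N$. A \emph{feedback strategy} is a Borel map $\xi_i$ with $\xi_i(z)\in\Gamma(y_i)$. The player intervenes when $\xi_i(z)\ne y_i$. For each $y$, the set of $(t,x)$ at which she does so must be closed in $[0,T)\times E$.

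Play proceeds in \emph{rounds}, starting from $\tau_0=t$ and $y^0=y$. Round $n$ takes place at the first time $\tau_n\ge\tau_{n-1}$ at which somebody intervenes when prices are $y^{n-1}$. All those who intervene do so together, and $y^n=\xi(\tau_n,X_{\tau_n},y^{n-1})$. Several rounds may take place at one instant. If nobody intervenes before $T$, there is no further round and we put $\tau_n=T$, $y^n=y^{n-1}$. Finally, $Y_s=y^n$ on $[\tau_n,\tau_{n+1})$ and $Y_T=Y_{T-}$.

A \emph{deviation} of player $i$ need not be in feedback form. Before round $n$ she chooses a stopping time $\tau_n'\in[\tau_{n-1},T]$ and an $\Fc_{\tau_n'}$-measurable new price in $\Gamma(y_i^{n-1})$. Then $\tau_n$ is the smaller of $\tau_n'$ and the first time at which a rival intervenes. She takes part in the round if and only if $\tau_n=\tau_n'<T$. The deviation is \emph{admissible} if the expected number of her own interventions is finite.

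\begin{Definition}
A profile $\xi$ of feedback strategies is a Markov perfect equilibrium (MPE) if, from every state:

(i) its play has a finite expected number of rounds and finite payoffs $V_i(z)$;

(ii) every admissible deviation of a player $i$ leads almost surely to finitely many rounds, and gives her at most $V_i(z)$.
\end{Definition}

In particular, an equilibrium may not deter a deviation by making the play ill-defined.

\subsection{The QVIs}

Let $\overline\Ic_i$ be the set of states at which some rival of $i$ intervenes, and let $\Ic_i$ be its complement. Put
\[
\Mc_iV(z)=\sup_{q\in\Gamma(y_i)\setminus\{y_i\}}V(t,x,q,y_{-i})-c_i,\qquad \Hc_iV(z)=V(t,x,y_i,\xi_{-i}(z)).
\]
With $\Lc$ the generator of $X$, the system is
\begin{equation}\label{qvi}
\begin{aligned}
\min\{V_i-\Hc_iV_i,\;V_i-\Hc_i\Mc_iV_i\}&=0&&\text{in }\overline\Ic_i,\\
\min\{-\partial_tV_i-\Lc V_i+\rho_iV_i-f_i,\;V_i-\Mc_iV_i\}&=0&&\text{in }\Ic_i,\\
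V_i&=f_i&&\text{at }t=T.
\end{aligned}
\end{equation}
This is the system of \cite{ABGM}, with one difference. There, the impulse in $\Hc_i$ is a maximizer at the prices in force before the round. Here each impulse is a maximizer against the rivals' prices after the round, as the Nash property requires. The two conventions agree when a single player intervenes.

\subsection{Main results}

The \emph{security flow} of player $i$ is
\[
m_i(x)=\sup_{y_i}\inf_{y_{-i}}f_i(x,y).
\]
A \emph{target} is a family $\gamma=(\gamma_i)$ of Lipschitz functions on $[0,T]\times E$ with $\inf(\gamma_i-m_i)>0$. Its value is
\[
D_i(t,x)=\E_{t,x}\int_{[t,T]}e^{-\rho_i(s-t)}\gamma_i(s,X_s)\nu(ds).
\]
We say that an MPE \emph{realizes} $\gamma$ if there is a Lebesgue-null set of price vectors outside which
\[
V_i(t,x,y)=D_i(t,x)\qquad\text{for all } i,\ t<T,\ x\in E .
\]

\begin{Theorem}\label{th:bounded}
In setting (B), let $\gamma$ be a target. Assume that one of the following holds for some $\eta>0$.

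(S) The quantities $\phi_i$, $\rho_i$, $\gamma_i$ and $f_i(x,q,\dots,q)$ do not depend on $i$, and $\gamma_i(t,x)+\eta\le\max_qf_i(x,q,\dots,q)$ for all $(t,x)$.

(F) For all $(t,x)$, the set $\{(f_1,\dots,f_N)(x,y):y\in\Y^N\}$ contains $\gamma(t,x)+[0,\eta]^N$.

\noindent Then, for all sufficiently small $\eps$, there is an MPE that realizes $\gamma$.
\end{Theorem}

Thus a symmetric game in setting (B) has a pure MPE for small costs whenever the best common price yields uniformly more than the security flow.

\begin{Theorem}\label{th:retail}
In setting (R), for all costs $c_1,c_2>0$, every target is realized by an MPE.
\end{Theorem}

The values of these equilibria solve \eqref{qvi} pointwise, see Remark~\ref{rem:qvi}. So the system has an infinite-dimensional family of solutions. The regions $\Ic_i$ change from one solution to another, whereas the comparison theorem of \cite{ABGM} keeps them fixed.

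In setting (R) we shall see that $m_1=m_2=m$, where
\begin{equation}\label{m}
m(x)=\frac{((\Delta-x)^+)^2}{8\Delta}.
\end{equation}
Fix an initial state $(0,x_0,y_0)$. A \emph{price process} is a progressively measurable process $P$ with values in $(0,\infty)^2$ such that $\|P\|:=\E\int_{[0,T]}|P_s|\nu(ds)<\infty$. Let $U_i^P$ be the continuous version of
\[
U_i^P(t)=\E\Big[\int_{[t,T]}e^{-\rho_i(s-t)}\big(f_i(X_s,P_s)-m(X_s)\big)\nu(ds)\,\Big|\,\Fc_t\Big].
\]
We call $P$ \emph{individually rational} if $U_1^P,U_2^P\ge0$ on $[0,T]$ almost surely.

\begin{Theorem}\label{th:paths}
In setting (R), let $P$ be a price process.

(i) If $\|Y^\eps-P\|\to0$ for the price processes $Y^\eps$ of some MPEs along a sequence $\eps\to0$, then $P$ is individually rational.

(ii) Suppose that $P$ is individually rational and that $|P_T^1-P_T^2|<\Delta$ almost surely. Then there are MPEs, one for each $\eps$, with $\|Y^\eps-P\|\to0$ as $\eps\to0$. Their payoffs converge to those of $P$ without intervention costs.
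\end{Theorem}

\section{Verification theorem}\label{sec:verif}

The following result requires no regularity in the prices.

\begin{Proposition}\label{prop:verif}
Let $\xi$ be a profile of feedback strategies. Let $V_i$ be Borel functions with $V_i(T,\cdot)=f_i$ and $V_i\ge-K(1+|x|)$ for a constant $K$. Assume the following for each $i$.
\begin{itemize}
\item[(a)] At every state $z$, the function $q\mapsto V_i(t,x,q,\xi_{-i}(z))-c_i1_{q\ne y_i}$ attains its maximum over $\Gamma(y_i)$ at $\xi_i(z)$, and the maximum is $V_i(z)$.
\item[(b)] Let $\tau\le\tau'\le T$ be stopping times and let $y$ be $\Fc_\tau$-measurable. If $(s,X_s,y)\in\Ic_i$ on $[\tau,\tau')$, then
\[
V_i(\tau,X_\tau,y)\ge\E\Big[\int_\tau^{\tau'}e^{-\rho_i(s-\tau)}f_i(X_s,y)ds+e^{-\rho_i(\tau'-\tau)}V_i(\tau',X_{\tau'},y)\Big|\Fc_\tau\Big].
\]
Equality holds if $\xi(s,X_s,y)=y$ on $[\tau,\tau')$.
\item[(c)] If $i$ never intervenes and her rivals follow $\xi$, there are finitely many rounds, from every state and along every continuous path of $X$.
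\item[(d)] Along the play of $\xi$ from any state, $\sup_n\big(|y^n|+|V_i(\tau_n,X_{\tau_n},y^n)|\big)$ is integrable.
\end{itemize}
Then $\xi$ is an MPE with values $V_i$.
\end{Proposition}

\pf Let the rivals of $i$ follow $\xi$ from the state $z$. Define
\begin{align*}
Z_n={}&\int_t^{\tau_n}e^{-\rho_i(s-t)}f_i(X_s,Y_s)ds-c_i\sum_{k\le n}e^{-\rho_i(\tau_k-t)}1_{y_i^k\ne y_i^{k-1}}\\
&+e^{-\rho_i(\tau_n-t)}V_i(\tau_n,X_{\tau_n},y^n).
\end{align*}
Apply (a) at $\tau_{n+1}$ and (b) between $\tau_n$ and $\tau_{n+1}$. This gives $\E[Z_{n+1}|\Fc_{\tau_n}]\le Z_n$, with equality if $i$ follows $\xi_i$.

\noindent{\bf Step 1:} Suppose that $i$ uses an admissible deviation. She intervenes finitely often, and by (c) only finitely many rounds follow her last intervention. Hence $Z_n$ equals her realized payoff for large $n$. The $Z_n$ have a common integrable lower bound, because $f_i$ and $V_i$ are bounded below by a multiple of $-(1+|x|)$. Fatou's lemma gives $J_i\le Z_0=V_i(z)$.

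\noindent{\bf Step 2:} Suppose that $i$ follows $\xi_i$. By (d), the first and last terms of $Z_n$ are dominated by one integrable variable. Since $\E Z_n=V_i(z)$, her expected costs up to round $n$ are bounded in $n$. This holds for every player, so the expected number of rounds is finite. Dominated convergence gives $J_i=V_i(z)$.
\ep

\section{Agreements and price wars}\label{sec:war}

We fix a target $\gamma$. In this section we reduce the construction of an equilibrium to a problem without deviations.

\subsection{Cells and gates}

Given intervals $I_n$ and a vector of indices $\n$, we write $I_\n=\prod_iI_{n_i}$.

\begin{Lemma}\label{lem:cells}
There are a partition of $\Y$ into consecutive nondegenerate intervals $I_n$, called cells, a countable Borel partition $(B_k)$ of $E$, and $\delta>0$, with these properties.

(i) If $q\in I_n$, then $\Gamma(q)$ contains $I_n$ and the neighbouring cells.

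(ii) For all $i,k,n$ there is a vector of indices $\mathbf p(i,k,n)$, with $i$-th entry $n$, such that
\[
f_i(x,y)\le\gamma_i(t,x)\qquad\text{if } t\le T,\ \operatorname{dist}(x,B_k)\le\delta,\ y\in I_{\mathbf p(i,k,n)} .
\]
In setting (B) there are finitely many cells, and the cells and the $B_k$ can be taken arbitrarily small. In setting (R), formula \eqref{m} holds.
\end{Lemma}

\pf In setting (B), take short intervals and small cubes. Pick $x_k\in B_k$ and $q\in I_n$. Some $y_{-i}$ satisfies $f_i(x_k,q,y_{-i})\le m_i(x_k)$. Let $\mathbf p(i,k,n)$ index the cells of $(q,y_{-i})$. Then (ii) follows from the Lipschitz bounds and from $\inf(\gamma_i-m_i)>0$.

In setting (R), if $y_j\le p$ then
\begin{equation}\label{floor}
f_i(x,y)\le\sup_{q\ge x}\frac{(q-x)(\Delta+p-q)^+}{2\Delta}=\frac{((\Delta+p-x)^+)^2}{8\Delta}.
\end{equation}
The right side tends uniformly to $m(x)$ as $p\to0$. On the other hand, the price
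\begin{equation}\label{safe}
q^\circ(x)=x+\tfrac12(\Delta-x)^+
\end{equation}
earns at least $m(x)$ against every $y_j$. This proves \eqref{m}. Take the trivial partition of $E$ and $I_n=[p\theta^{n-1},p\theta^n)$, $n\in\mathbb Z$, with $p$ small. Let the rival's entry of $\mathbf p$ be $0$.
\ep

For each $k$, each vector $\n$ and each integer $h\ge1$, we choose two points of $I_\n$: a \emph{gate} $G=G(k,\n,h)$ and its \emph{companion} $G'$. We choose these countably many points so that all their coordinates are distinct. The coordinates of $G(k,\n,h)$ and of its companion have \emph{rank} $h$. All other prices have rank $0$.

\begin{Definition}\label{def:system}
A system of agreements consists of a Borel set $\Ac\subset\Y^N$, Borel functions $W_i$ on $[0,T]\times E\times\Ac$ with $W_i(T,\cdot)=f_i$, and a Borel rule. At each state $(t,x,a)$ with $a\in\Ac$, the rule prescribes one of three things.
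\begin{itemize}
\item \emph{Rest.} The set of such $(t,x)$ is open in $[0,T)\times E$. With $\tau\le T$ its exit time, the following expectation exists and
\begin{equation}\label{rest}
W_i(t,x,a)=\E_{t,x}\Big[\int_t^\tau e^{-\rho_i(s-t)}f_i(X_s,a)ds+e^{-\rho_i(\tau-t)}W_i(\tau,X_\tau,a)\Big].
\end{equation}
\item \emph{A step} to a point $a'\in\Ac\setminus\{a\}$ which is not a gate and has $a_i'\in\Gamma(a_i)$ for all $i$. Then $W_i(t,x,a)=W_i(t,x,a')-c_i$.
\item \emph{Breakdown.} Then $W_i(t,x,a)=D_i(t,x)$.
\end{itemize}
We require in addition:

(A1) two distinct points of $\Ac$ differ in every coordinate;

(A2) $W_i\ge D_i$ for $t<T$;

(A3) $\Ac$ contains the gates and their companions, each gate always steps to its companion, and $W_i(t,x,G)=D_i(t,x)+c_i$ for $t<T$.
\end{Definition}

\subsection{The equilibrium profile}

Given a system of agreements, we define $\xi$ and $V$ on three kinds of states.

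\medskip\noindent
\emph{Agreement states.} Here $y\in\Ac$ and the rule prescribes rest or a step. The players follow the rule, and $V_i=W_i$.

\medskip\noindent
\emph{States that punish $i$.} Here $y_{-i}=G_{-i}$ for a gate $G=G(k,\n,h)$ such that
\[
\n=\mathbf p(i,k,n_i),\qquad y_i\in I_{n_i},\qquad \operatorname{rank}(y_i)<h,\qquad \operatorname{dist}(x,B_k)<\delta .
\]
Player $i$ alone intervenes, and moves to $G_i$. We put $V_i=D_i$, and $V_j=D_j+c_j$ for $j\ne i$. Such a state has $y\notin\Ac$, by (A1). It punishes only one player, because her price has strictly the lowest rank.

\medskip\noindent
\emph{War states.} These are all the other states, including breakdowns. Let $i$ be the first player whose price has the lowest rank, and let $x\in B_k$ and $y\in I_\n$. Obtain $\n'$ by moving each entry of $\n$ one unit towards the same entry of $\mathbf p(i,k,n_i)$, if the two differ. All players intervene, and move to $G(k,\n',h)$ with $h=1+\max_j\operatorname{rank}(y_j)$. We put $V_j=D_j$ for all $j$.

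\medskip
We also put $V_i(T,\cdot)=f_i$. For each $y$, the set on which a player does not intervene is open. So the $\xi_i$ are feedback strategies.

\begin{Proposition}\label{prop:war}
The pair $(\xi,V)$ satisfies (a), (b) and (c). If it also satisfies (d), then $\xi$ is an MPE that realizes $\gamma$.
\end{Proposition}

\pf {\bf Step 1:} \emph{Suppose that all players should intervene at $z$, and that $i$ alone does not. Then the new price vector is outside $\Ac$, and the new state is a war state or punishes $i$.}

Let $a=\xi(z)\in\Ac$. The new vector $(y_i,a_{-i})$ is outside $\Ac$ by (A1). Suppose that the new state punishes some $j\ne i$. Then $y_i$ is the $i$-th coordinate of a gate, and $\operatorname{rank}(y_i)>\operatorname{rank}(a_j)$. If $z$ is a war state, this contradicts the choice of $h$. Otherwise $y\in\Ac$, so $y$ is that gate and $a$ is its companion. The ranks are then equal, which is again a contradiction.

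\noindent{\bf Step 2:} \emph{Proof of (a).} By construction, the choice $q=\xi_i(z)$ gives $V_i(z)$. Three further facts hold: $\xi(z)\in\Ac$ at every state, $V_i\ge D_i$ at every state, and $V_i\le D_i+c_i$ outside $\Ac$. A choice $q\notin\{y_i,\xi_i(z)\}$ leads outside $\Ac$ by (A1). It therefore gives at most $D_i+c_i-c_i\le V_i(z)$.

It remains to consider $q=y_i\ne\xi_i(z)$. If $z$ punishes $i$, the state does not change and this choice gives $V_i(z)$. Otherwise all players should intervene, and by Step 1 it gives $D_i\le V_i(z)$.

\noindent{\bf Step 3:} \emph{Proof of (b).} For $y\in\Ac$, the section of $\Ic_i$ is the rest set. There (b) holds with equality, by \eqref{rest} and the strong Markov property.

For $y\notin\Ac$, the section of $\Ic_i$ consists of the states that punish $i$. On its closure, $f_i\le\gamma_i$ by Lemma~\ref{lem:cells}. We have $V_i=D_i$ on this section and at an exit before $T$, since the exit leads to a war state. If there is no exit before $T$, then $V_i=f_i\le\gamma_i=D_i$ at $T$. Hence (b) follows from the martingale property of $e^{-\rho_is}D_i(s,X_s)+\int^se^{-\rho_ir}\gamma_i(r,X_r)dr$.

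\noindent{\bf Step 4:} \emph{Proof of (c).} Let $i$ never intervene. A round at a state that punishes a rival leads to a gate. A step leads to a war state, by Step 1 and because its destination is not a gate. A state that punishes $i$ can only be left for a war state. So if there are three rounds, one of them is played at a war state.

After such a round, $y_i$ has strictly the lowest rank. By Step 1, all later rounds are war rounds directed against $i$. At a given instant, they stop at the latest when the rivals reach a gate with indices $k$ and $\mathbf p(i,k,n_i)$, since the state then punishes $i$. Whenever a war round leads to a state that punishes $i$, the factor lies in the set $B_k$ attached to the gate. The next round therefore requires $X$ to travel a distance at least $\delta$. A continuous path does this finitely often on $[0,T]$.

\noindent{\bf Step 5:} If (d) holds, Proposition~\ref{prop:verif} applies. We have $V=D$ unless $y\in\Ac$ or some $y_j$ is a coordinate of a gate. These vectors form a null set, by (A1) and Fubini's theorem.
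\ep

\begin{Remark}\label{rem:qvi}
{\rm For fixed $y$, the function $V_i$ is given on the open section of $\Ic_i$ either by \eqref{rest} or by $D_i$. In the systems built below it is locally bounded there, hence of class $C^{1,2}$ by interior parabolic regularity. The quantity $-\partial_tV_i-\Lc V_i+\rho_iV_i-f_i$ is $0$ in the first case. In the second it is $\gamma_i-f_i\ge0$, and $V_i=\Mc_iV_i$. Together with (a), this gives \eqref{qvi} at every point.}
\end{Remark}

We record a formula for later use. Let $C$ be open in $[0,\infty)\times E$, with exit time $\tau$. For $t<T$ put
\begin{align*}
S_i(t,x,a)&=\E_{t,x}\int_{[t,T]}1_{s\le\tau}\,e^{-\rho_i(s-t)}\big(f_i(X_s,a)-\gamma_i(s,X_s)\big)\nu(ds),\\
\alpha_i(t,x)&=\E_{t,x}\int_{[t,T]}1_{s\le\tau}\,e^{-\rho_i(s-t)}\nu(ds),\qquad
\beta_i(t,x)=\E_{t,x}\big[e^{-\rho_i(\tau-t)}1_{\tau<T}\big].
\end{align*}
Suppose that $a$ rests on $C$, and that $W_i=D_i+w_i'$ outside $C$ for a constant $w_i'$. Then \eqref{rest} reads
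\begin{equation}\label{surplus}
W_i=D_i+S_i+\beta_iw_i'.
\end{equation}

\section{Symmetric games}\label{sec:sym}

We use two standard facts in setting (B). First, let $\tau_R$ be the exit time from the open ball of radius $R\ge0$ about a fixed centre, starting at $t<T$. Then, for each $R$,
\begin{equation}\label{exit}
\tau_{R'}\to\tau_R\ \text{ a.s. as }R'\to R,\qquad\P(\tau_R=T)=0 .
\end{equation}
Indeed, by uniform ellipticity $X$ leaves a closed ball immediately after reaching its boundary, and $X_T$ has a density. Second, for each $R>0$ and all small $\vartheta\in(0,1]$, uniformly in $(t,x)$,
\begin{equation}\label{stay}
\P_{t,x}\Big(\sup_{t\le s\le t+\vartheta}|X_s-x|<R\Big)\ge\frac12,\qquad \nu\big([t,(t+\vartheta)\wedge T]\big)\ge\vartheta .
\end{equation}

\noindent\underline{\emph{Proof of Theorem \ref{th:bounded} under (S):}} We drop the index $i$ and write $q\one=(q,\dots,q)$.

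\noindent{\bf Step 1:} \emph{The resting agreements.} Take $R_0$, the cells and the cubes $B_k$ small. Then each $B_k$ lies within distance $R_0/2$ of its centre $x_k$, and there is a cell $I_{n(k)}$ such that
\[
f(x,q\one)\ge\gamma(t,x)+\eta/2\qquad\text{if } |x-x_k|\le R_0,\ q\in I_{n(k)} .
\]
Choose pairwise disjoint nondegenerate compact intervals $Q_k$, with $Q_k$ in the left half of $I_{n(k)}$. The coordinates of all other agreements, including the gates, are chosen in the right halves of the cells.

Let $R(q)$ increase affinely from $0$ to $R_0$ on $Q_k$. For $q\in Q_k$, the agreement $q\one$ rests while $|x-x_k|<R(q)$, and breaks down otherwise. By \eqref{surplus} its value is $D+S(t,x,q\one)$, and $S\ge0$.

Fix $t<T$ and $x\in B_k$. By \eqref{exit}, $S$ is continuous in $q\in Q_k$. It vanishes at the left endpoint. By \eqref{stay} with radius $R_0/2$, it is at least $s_0=\eta\vartheta e^{-\rho T}/4$ at the right endpoint. Let $L$ be the number of cells, and let $\eps$ be so small that $(L+3)c\le s_0$. There is then a smallest $q=q(t,x)\in Q_k$ with
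\[
S(t,x,q\one)=(L+3)c .
\]
It is a Borel function of $(t,x)$.

\noindent{\bf Step 2:} \emph{The routes.} For each companion $G'$ and each $k$, choose points $a^1,\dots,a^L$ with coordinates not used elsewhere. We require that $a^L\in(I_{n(k)})^N$, and that each coordinate changes by at most one cell at each move along $G',a^1,\dots,a^L$. When $x\in B_k$, the rule prescribes the steps
\[
G\to G'\to a^1\to\dots\to a^L\to q(t,x)\one .
\]
The corresponding values are $D+c,\ D+2c,\dots,\ D+(L+3)c$. When $x\notin B_k$, the points $a^l$ of this route break down.

This is a system of agreements. Prices and values are bounded, so (d) holds. Proposition~\ref{prop:war} concludes the proof.
\ep

In these equilibria all players charge the same price between rounds. The countably many gates and route points are visited for zero time.

\section{Asymmetric games and the retail game}\label{sec:asym}

Without symmetry, one parameter no longer tunes all the values. We tune them approximately and carry the error forward as a promise. The promise is stored in the prices, in the spirit of \cite{BCS}.

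\begin{Lemma}\label{lem:code}
Let $\mathcal U$ be a standard Borel space, and let $Z\subset\Y$ be countable. Let $\bar a:\mathcal U\to\Y^N$ and $r:\mathcal U\to(0,\infty)$ be Borel. There is a Borel map $\psi:\mathcal U\to(\Y\setminus Z)^N$ such that each $\psi_i$ is injective and $|\psi_i-\bar a_i|\le r$.
\end{Lemma}

\pf Enumerate the open subintervals $I$ of $\Y$ with rational endpoints. Choose inductively pairwise disjoint Cantor sets $K_I\subset I\setminus Z$, and Borel injections $\iota_I:\mathcal U\to K_I$. Put $\psi_i(u)=\iota_I(u)$, where $I$ is the first interval lying within $r(u)$ of $\bar a_i(u)$.
\ep

By the Lusin--Souslin theorem \cite[Section 15]{Kec}, a Borel injection between standard Borel spaces has a Borel image and a Borel inverse. This applies to $\psi$.

A \emph{contract} is a tuple $u=(t,x,y,w)$, where $(t,x,y)$ is a state and $w\in\Wc$. Here $\Wc=\prod_i[0,2c_i]$ in setting (B), and $\Wc=[0,\infty)^2$ in setting (R). The contract promises the values $D(t,x)+w$ from the prices $y$. We write $|\log y|=\max_i|\log y_i|$.

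In setting (R), we fix $K_0$ with $0\le\gamma_i\le K_0(1+x)$. The letter $K$ then denotes constants that depend on $K_0$ and on the model, but not otherwise on $\gamma$ and not on $\eps$.

\begin{Lemma}\label{lem:design}
Assume either (B), (F) and $\eps$ small, or (R). To each contract one can assign, in a Borel way, an integer $\ell\ge2$, an open set $C\ni(t,x)$ and a vector $\bar a\in\Y^N$ such that, for all $i$:

(i) $\beta_i>0$ and $|S_i(t,x,\bar a)-w_i-(\ell-\beta_i)c_i|\le\beta_ic_i/2$, where $\beta_i=\beta_i(t,x)$;

(ii) $f_i(\cdot,\bar a)-\gamma_i$ is bounded below on $C\cap\{s\le T\}$ by a positive constant;

(iii) $|\log\bar a_i-\log y_i|\le\ell\log\theta$.

\noindent In setting (R), moreover,
\begin{equation}\label{size}
1\le\bar a_i\le KM,\qquad \ell c_i\le KM,\qquad\text{where } M=1+x+|w|+\eps|\log y| .
\end{equation}
\end{Lemma}

\pf {\bf Case 1:} \emph{(B) and (F).} Fix $\ell\ge2$ with $\theta^\ell\ge\max\Y/\min\Y$. This gives (iii). Put
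\[
A=(\ell+2)e^{\bar\rho T}\max_i\phi_i/\eta,\qquad\delta_0=e^{-\bar\rho T}\min_i\phi_i/(4A).
\]
Let $C=\{(s,x'):|s-t|<\vartheta,\ |x'-x|<R\}$ with $R\le R_0$. We take $R_0$ and $\vartheta$ so small that \eqref{stay} holds with radius $R_0$, and that each $f_i(\cdot,a)-\gamma_i$ varies by at most $\delta_0/2$ on $C$.

Let $\alpha$ be defined as $\alpha_i(t,x)$, with zero discount. By \eqref{exit} it is continuous in $R$ and tends to $0$ with $R$. It is at least $\vartheta/2$ at $R_0$. If $A\eps\le\vartheta/2$, we can take the smallest $R$ with $\alpha=A\eps$. Since $\P(\tau\ge T)\le\alpha\le1/2$, we have $\beta_i\ge e^{-\bar\rho T}/2$. Also $e^{-\bar\rho T}A\eps\le\alpha_i\le A\eps$. Hence
\[
v_i:=\frac{w_i+(\ell-\beta_i)c_i}{\alpha_i}\in[\phi_i/A,\ \eta].
\]
By (F), a fixed dense sequence in $\Y^N$ has a first term $\bar a$ with $|f_i(x,\bar a)-\gamma_i(t,x)-v_i|<\delta_0/2$ for all $i$. Then $|f_i(\cdot,\bar a)-\gamma_i-v_i|\le\delta_0$ on $C$. This gives (ii). It also gives $|S_i-\alpha_iv_i|\le A\eps\delta_0\le\beta_ic_i/2$, which is (i).

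\noindent{\bf Case 2:} \emph{(R).} Let $C=\{x'<b\}$ with $b=K(1+x)$, where $K$ is so large that $\P(\tau>T)\ge1/2$. Then $e^{-\bar\rho T}/2\le\alpha_i\le1+T$. Also $\beta_i>0$, because $t<T$. Since $f_i$ is affine in $x$,
\[
S_i(t,x,a)=\alpha_i\big(\pi_i(a)(a_i-\bar x_i)-\bar\gamma_i\big),
\]
with averages $\bar x_i\in(0,b]$ and $\bar\gamma_i\in[0,K_0(1+b)]$ that do not depend on $a$. For a constant $A\ge2$ to be chosen, put
\[
\ell=\lceil AM/\eps\rceil,\qquad v_i=\bar\gamma_i+\frac{w_i+(\ell-\beta_i)c_i}{\alpha_i}.
\]
Then $AM/K\le v_i\le KAM$, with $K$ independent of $A$.

For $p\in(0,1)$, let $a_1=\bar x_1+v_1/p$ and $a_2=\bar x_2+v_2/(1-p)$. The continuous function $p-(\Delta-a_1+a_2)/(2\Delta)$ tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Let $\bar a$ correspond to its smallest zero. The market shares at $\bar a$ are $p$ and $1-p$. Hence (i) holds with zero error.

For $x'\le b$ we have $f_i(x',\bar a)\ge v_i-b$. This exceeds $K_0(1+b)+1$ when $A$ is large, which gives (ii) and $\bar a_i\ge v_i\ge1$. One share is at least $1/2$ and $|\bar a_1-\bar a_2|<\Delta$, so $\bar a_i\le KAM$. Finally,
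\[
|\log\bar a_i-\log y_i|\le\log(KAM)+|\log y|,\qquad \ell\ge\max\{AM,\ A|\log y|\}.
\]
So (iii) holds when $A$ is large. Fixing such an $A$ gives \eqref{size}.
\ep

\noindent\underline{\emph{Proof of Theorem \ref{th:bounded} under (F) and of Theorem \ref{th:retail}:}}

\noindent{\bf Step 1:} \emph{The agreements.} For a contract $u$ and $1\le l\le\ell$, consider the point with coordinates $y_i^{1-l/\ell}\bar a_i^{\,l/\ell}$. Apply Lemma~\ref{lem:code} to the set of pairs $(u,l)$, with $Z$ containing the coordinates of all gates and companions. We obtain nearby points $a^l(u)$. Let $\Ac$ consist of these points, the gates and the companions. Then (A1) holds.

We take the tolerance so small that three things hold. First, no coordinate is changed by a factor larger than $\sqrt\theta$. By (iii), each move along $y,a^1(u),\dots,a^\ell(u)$ is then allowed. Second, $f_i(\cdot,a^\ell(u))\ge\gamma_i$ on $C\cap\{s\le T\}$. Third, replacing $\bar a$ by $a^\ell(u)$ changes $S_i(t,x,\cdot)$ by at most $\beta_ic_i/2$. The local Lipschitz bounds on $f_i$ provide a Borel tolerance with these properties. By (i), the residual promise
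\[
w_i'(u)=\frac{w_i+\ell c_i-S_i(t,x,a^\ell(u))}{\beta_i}
\]
lies in $[0,2c_i]$. So $w'(u)\in\Wc$.

\noindent{\bf Step 2:} \emph{The rule.} To \emph{sign} a contract $u=(t,x,y,w)$ at the state $(t,x,y)$ means to step to $a^1(u)$. Such a state is given the value $D+w$. The rule is as follows.
\begin{itemize}
\item A gate steps to its companion $G'$, and $G'$ signs $(t,x,G',2c)$.
\item For $l<\ell$, the point $a^l(u)$ steps to $a^{l+1}(u)$ at the pair $(t,x)$ named in $u$, with value $D+w+lc$. It breaks down elsewhere.
\item The point $a^\ell(u)$ rests on $C$. At $(s,x')\notin C$ it signs $(s,x',a^\ell(u),w'(u))$.
\end{itemize}
By \eqref{surplus}, the value of $a^\ell(u)$ on $C$ is $D_i+S_i+\beta_iw_i'\ge D_i$. At the pair $(t,x)$ named in $u$, it equals $D_i+w_i+\ell c_i$ by the choice of $w'$. All the identities of Definition~\ref{def:system} therefore hold, as do (A2) and (A3).

\noindent{\bf Step 3:} \emph{Condition (d).} In setting (B), prices and values are bounded. In setting (R), let $M$ and $M'$ be the quantities in \eqref{size} for two successive contracts. Then
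\[
M'\le K+X^*+\log(KM)\le K(1+X^*)+M/2 .
\]
By induction, all contracts signed after $(t,x,y,w)$ have $M'\le\max\{M,2K(1+X^*)\}$. In particular, once this contract is signed,
\begin{equation}\label{after}
\sup_{t\le s\le T}|Y_s|\le K\big(1+X^*+|w|+\eps|\log y|\big).
\end{equation}
By \eqref{size}, the values after each round obey the same bound. So do the intermediate prices, up to an additional term $K|y|$. From any initial state, the play ends or signs a contract after a bounded number of rounds, and this contract has $w\le2c$. Hence (d) holds, and Proposition~\ref{prop:war} applies.
\ep

\section{Characterization of the limit prices}\label{sec:paths}

We now prove Theorem~\ref{th:paths}. The function $f_i$ is continuous and $|f_i(x,y)|\le x+|y|$. By Vitali's theorem, $\|P^n-P\|\to0$ therefore implies $\|f_i(X,P^n)-f_i(X,P)\|\to0$.

\medskip
\noindent\underline{\emph{Proof of necessity:}} Along a subsequence, $Y_t^\eps\to P_t$ in probability for almost every $t<T$. Fix such a $t$, an event $F\in\Fc_t$, a number $R>1$ and a finite grid of $[t,T)$ containing $t$. Put $F_\eps=F\cap\{Y_t^\eps\in[1/R,R]^2\}$.

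Player $i$ can follow the equilibrium through all rounds up to time $t$, and then deviate on $F_\eps$. At each grid date $s$ she moves to the price $q^\circ(X_s)$ of \eqref{safe}, in as few rounds as possible. The expected number of these interventions is bounded uniformly in $\eps$. Whatever her rival does,
\[
f_i(x',q^\circ(x),y_j)\ge m(x)-|x'-x| .
\]
The deviation is not profitable, and her equilibrium costs are nonnegative. So, for any $\delta_1>0$ and a fine enough grid,
\[
\E\Big[1_{F_\eps}\int_{[t,T]}e^{-\rho_i(s-t)}\big(f_i(X_s,Y_s^\eps)-m(X_s)\big)\nu(ds)\Big]\ge-\delta_1-O(\eps).
\]
Take $R$ such that neither $R$ nor $1/R$ is an atom of a coordinate of $P_t$. Let $\eps\to0$, then $\delta_1\to0$, then $R\to\infty$. We obtain $\E[1_FU_i^P(t)]\ge0$. Thus $U_i^P(t)\ge0$ for almost every $t$, and for all $t$ by continuity.
\ep

\noindent\underline{\emph{Proof of sufficiency:}} Fix $\delta_1\in(0,1)$ and $\delta_2\in(0,1/3)$.

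\noindent{\bf Step 1:} \emph{A strict inequality.} Let $\tilde P=P+(\delta_1,\delta_1)$. The market shares do not change, so
\[
U_i^{\tilde P}(t)\ge\delta_1e^{-\bar\rho T}\,\E[\pi_i(P_T)|\Fc_t].
\]
By assumption $\pi_i(P_T)>0$. The martingale on the right therefore has a positive infimum almost surely. Choose $\eta\in(0,1)$ such that
\begin{equation}\label{strict}
\P\big(U_i^{\tilde P}(t)>(T+3)\eta\ \text{ for all } t \text{ and } i\big)\ge1-\delta_2 .
\end{equation}
We use the target $\gamma_i=m+\eta$. We can take $K_0=1+\Delta/8$, whatever $\eta$ is.

\noindent{\bf Step 2:} \emph{A finite tree.} Take dates $0=t_0<\dots<t_n=T$ and a finite partition of $(0,\infty)$ into intervals. Consider price processes $\hat P$ that are constant on each $[t_k,t_{k+1})$, with a value determined by the intervals containing $X_{t_0},\dots,X_{t_k}$, and that have $\hat P_T=\hat P_{T-}$. Such processes are dense for $\|\cdot\|$, because $X$ generates the filtration and $\Fc_T=\Fc_{T-}$. Choose one with
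\[
\|\hat P-\tilde P\|<\delta_2,\qquad\E H_i<\delta_2\eta,\quad\text{where } H_i=\int_{[0,T]}|f_i(X_s,\hat P_s)-f_i(X_s,\tilde P_s)|\nu(ds).
\]
Its values form a finite tree. A node $a$ used on $[t_k,t_{k+1})$ has the \emph{expiry date} $t_a=t_{k+1}$. We add the root $y_0$, with expiry date $0$. Between each node and each child we insert finitely many nodes, with the expiry date of the parent, so that all moves are allowed. After a small perturbation of the nodes other than the root, distinct nodes differ in every coordinate and the two strict inequalities still hold.

For $t\le t_a$, let $\hat W_i(t,x,a)$ be the expected payoff, costs included, from keeping $a$ until $t_a$ and then following the tree. It has linear growth in $x$, and it is continuous on $\{t<t_a\}$. Since Brownian martingales are continuous, $\hat W_i(s,X_s,a)$ is almost surely continuous up to and including $t_a$.

\noindent{\bf Step 3:} \emph{The equilibrium.} Build the system of Section~\ref{sec:asym}, with all its points avoiding the coordinates of the nodes. Add the nodes to $\Ac$, with the following rule.
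\begin{itemize}
\item Suppose that $t\le t_a$ and $\hat W_i>D_i$ for both players. Then $a$ rests if $t<t_a$, and steps to the next node of the tree if $t=t_a$.
\item Otherwise $a$ signs the contract $(t,x,a,w)$. Here $w_i=(\hat W_i-D_i)^+$ if $t\le t_a$, and $w=0$ if $t>t_a$.
\end{itemize}
Before $T$, we put $W_i=\max\{\hat W_i,D_i\}$ for $t\le t_a$, and $W_i=D_i$ for $t>t_a$.

At an exit from the rest set before $T$, continuity gives $\hat W_i\ge D_i$ for both players. So $W=\hat W$ at the exit almost surely, and \eqref{rest} holds. The identities for steps are immediate. We have again a system of agreements. Condition (d) follows as in Section~\ref{sec:asym}, because the tree is finite and $w$ has linear growth in $x$. Proposition~\ref{prop:war} gives an MPE for each $\eps$.

\noindent{\bf Step 4:} \emph{Convergence.} From $(0,x_0,y_0)$, the play follows the tree until the first time $\hat\tau$ at which $\hat W_i\le D_i$ for some $i$. Take $\eps$ so small that the total cost along any branch is at most $\eta$, and that $\eps|\log a|\le1$ at all nodes. Along the tree,
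\[
\hat W_i-D_i\ge U_i^{\tilde P}(t)-(T+1)\eta-\E[H_i|\Fc_t]-\eta .
\]
Doob's inequality gives $\P(\sup_t\E[H_i|\Fc_t]\ge\eta)\le\delta_2$. With \eqref{strict}, we get $\P(\hat\tau<T)\le3\delta_2$.

On $\{\hat\tau<T\}$, the contract signed at $\hat\tau$ has $w_i\le\E[\int|\hat P|d\nu\,|\,\Fc_{\hat\tau}]$, because $D_i\ge0$ and $f_i\le y_i$. By \eqref{after},
\[
\|Y^\eps-\hat P\|\le K\,\E\Big[1_{\hat\tau<T}\Big(1+X^*+\int_{[0,T]}|\tilde P_s|\nu(ds)\Big)\Big]+K\delta_2 .
\]
The constant $K$ does not depend on $\eps$, on $\eta$ or on the tree. So the right side tends to $0$ with $\delta_2$.

Since $3\delta_2<1$, the play does not leave the tree at the root. The equilibrium payoffs are therefore $\hat W_i(0,x_0,y_0)$, which differ by $O(\eps)$ from the payoffs of $\hat P$ without costs. A diagonal choice of $\delta_1$, $\delta_2$ and $\eps$ completes the proof.
\ep

\section{Illustrations}\label{sec:illus}

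\subsection{An explicit equilibrium}\label{sec:explicit}

The mechanism is easiest to see in the retail game with equal costs $c$, equal discount rates and no bound on the impulses. Fix a margin $\kappa>\Delta/4$ and take $\gamma_i=\kappa/2$. Choose four distinct prices $p_0,p_1,p_2,r$ below a number $p<\kappa$ with $(\Delta+p)^2\le4\Delta\kappa$. Indices are taken modulo $3$. Define
\[
\chi(p_k)=p_{k+1},\qquad\chi(r)=p_1,\qquad\chi(q)=p_0\ \text{ for all other } q .
\]
Let $S(t,x,q)$ be the surplus in \eqref{surplus} for $a=(q,q)$ and $C=\{x'<q-\kappa\}$. On $q\ge x+\kappa$ it is continuous and increases strictly from $0$ to $\infty$. Let $q_l(t,x)$ solve $S=lc$. Consider the following profile.

\begin{center}
\begin{tabular}{lll}
\hline
prices & action & $V-D$\\
\hline
$(q,q)$ with $q>x+\kappa$ & nobody intervenes & $S$\\
$(p_0,p_0)$ & both move to $r$ & $c$\\
$(r,r)$ & both move to $q_3$ & $2c$\\
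$(p_1,p_1)$ or $(p_2,p_2)$ & both move to $q_2$ & $c$\\
any other $(q,q)$ & both move to $q_1$ & $0$\\
$y_j=\chi(y_i)$ & $i$ alone moves to $y_j$ & $0$ for $i$, $c$ for $j$\\
otherwise, one price is $p_k$ & both move to $p_{k+1}$ & $0$\\
otherwise & both move to $p_0$ & $0$\\
\hline
\end{tabular}
\end{center}

\begin{Proposition}
This profile is an MPE for every $c>0$.
\end{Proposition}

\pf We check Proposition~\ref{prop:verif}. Every prescribed action leads to the diagonal, and $D\le V_i\le D+c$ off the diagonal. So an unprescribed move gives at most $D\le V_i$. If both players should move and $i$ does not, inspection of the table shows that the new state has $y_i\ne y_j$ and $y_i\ne\chi(y_j)$. Her value is then $D$. This proves (a).

Condition (b) follows from \eqref{surplus} and \eqref{floor}, as in Proposition~\ref{prop:war}. If $i$ never intervenes, her rival reaches $\chi(y_i)$ within three rounds and stays there. This is (c). Finally $q_l\le K(1+x)$ for $l\le3$, which gives (d).
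\ep

From time to time the margin shrinks to $\kappa$, and both retailers then raise their common price to $q_1$. They never lower it. The mean retail price thus rises even when the wholesale price is a martingale, as in the simulations of \cite{ABGM}.

\subsection{Pass-through and tacit collusion}

We return to the general retail game. Since $m\le\Delta/8$, Theorem~\ref{th:paths} applies to every price process with $P^1=P^2\ge X+\Delta/4$. For any $k>0$, each of the following common prices is therefore a limit of Markov perfect equilibrium prices, in the same market:
\begin{itemize}
\item the static Nash price $X_t+\Delta$;
\item the price $X_t+\Delta+kt$, whose margin grows steadily;
\item the price $\Delta+\max_{s\le t}e^{-k(t-s)}X_s$, which follows new peaks of the cost at once and declines slowly (the ``rockets and feathers'' of Bacon~\cite{Bac});
\item the price $\max\{X_t+\Delta/4,\ \Delta+\min_{s\le t}e^{k(t-s)}X_s\}$, which has the opposite asymmetry as long as the margin exceeds $\Delta/4$.
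\end{itemize}

This supports the suggestion of \cite{ABGM} that synchronized and rising tariffs can be Nash behaviour, even in Markov strategies and on a finite horizon. It also shows that such behaviour cannot be opposed to tacit collusion on that ground. In the equilibria above, margins of any size are sustained by the threat of a price war. To obtain sharper predictions from the model, one needs a selection principle beyond Markov perfection and the system \eqref{qvi}.

\end{document}
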